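# On frequency estimation for a diffusion process driven by a clocked periodic signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Höpfner and Kutoyants proved that the frequency of a discontinuous periodic signal in the drift of an ergodic diffusion can be estimated with mean square error of order $T^{-4}$. We ask what remains of this if the signal is refreshed only at the ticks of a clock with step $h$. The minimax risk turns out to be of order $T^{-4}+\min(h^2T^{-2},T^{-3})$, and the Bayes risk of order $T^{-4}+hT^{-7/2}$. For fixed $h$ we find the exact asymptotics of all absolute moments of the error of the Bayes estimator. The constants depend on the arithmetic nature of the position of the jump. Under the prior, the error multiplied by $T^2$ has a limit law described by a random lattice, but for almost every fixed frequency it is not even tight.

## 1. Introduction

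We start from the model of a periodic signal in diffusion noise,
$$
dX_t=[S(\vartheta t)+b(X_t)]\,dt+\sigma(X_t)\,dW_t,\qquad 0\le t\le T. \tag{1}
$$
The functions $S,b,\sigma$ are known, $S$ has period 1, and the frequency $\vartheta$ is to be estimated as $T\to\infty$.

For smooth signals in white noise the rate is $T^{3/2}$ (Ibragimov and Khasminskii [9]). This remains true when the shape is unknown (Golubev [3], Serra [12]), and in diffusions with additional shape parameters (Holbach [6]). Höpfner and Kutoyants [7, 8] treated (1) for both smooth and discontinuous $S$. They showed that the mean square errors of the maximum likelihood estimator (MLE) and of the Bayes estimator (BE) are, uniformly on compacts, of order
$$
T^{-3}\ \text{ if $S$ is smooth},\qquad T^{-4}\ \text{ if $S$ has a jump}. \tag{2}
$$

The second rate relies on the jumps occurring at exactly the right instants. A digital generator, however, computes the signal at the ticks $t_k=kh$ of a clock and holds each value for one step. The observed process is then
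$$
dX_t=[S(\vartheta t_k)+b(X_t)]\,dt+\sigma(X_t)\,dW_t,\qquad t_{k-1}<t\le t_k,\quad k=1,\dots,n, \tag{3}
$$
with $T=nh$ and $X_0$ fixed. For $b=0$ and constant $\sigma$ this is equivalent to observing equally spaced noisy samples of the signal. Our question is: *how much of the gain in (2) survives the clock?*

Only part of it survives, however small the fixed step is. The Bayes risk is of order $T^{-7/2}$ and the minimax risk is of order $T^{-3}$. The order $T^{-4}$ is kept on average if and only if $h=O(T^{-1/2})$, and uniformly if and only if $h=O(T^{-1})$.

The reason is the following. Next to each frequency $a/(qh)$ there is an interval of length $1/(qT)$ in which a change of $\vartheta$ moves no jump to another tick. Inside it only the smooth part of the signal is informative. The intervals longer than $T^{-3/2}$ have total length of order $hT^{-1/2}$, and on them the squared error is of order $T^{-3}$.

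The closest earlier results concern straight edges observed on a grid. Dorst and Smeulders [1] studied optimal estimators for digitized lines. Hall and Raimondo [4, 5] showed that pointwise rates depend on rational approximations of the slope, and obtained almost sure rates and $L_1$ bounds up to logarithmic factors. The underlying point sets are also known in number theory: see Kargaev and Zhigljavsky [10] for Farey points, and Elkies and McMullen [2] and Marklof and Strömbergsson [11] for directions in affine lattices and their heavy-tailed gaps. To our knowledge, the rate $T^{-7/2}$, the exact constants, the thresholds in $h$ and the limit law below are new, already for independent Gaussian errors. The passage from likelihood ratios to estimators follows the method of [9].

Let $L(\theta,X^T)$ be the likelihood of (3), for $\theta\in\Theta=[\alpha,\beta]$ with $0<\alpha<\beta$. The MLE $\hat\vartheta_T$ is a point at which $L$, or one of its one-sided limits, equals $\sup_\Theta L$. For a continuous positive prior density $p$ on $\Theta$, the BE is
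$$
\tilde\vartheta_T=\frac{\int_\Theta\theta\,p(\theta)L(\theta,X^T)\,d\theta}{\int_\Theta p(\theta)L(\theta,X^T)\,d\theta}.
$$
We write $\mathbf P_\vartheta,\mathbf E_\vartheta$ when the frequency is fixed, and $\mathbb P,\mathbb E$ when it is drawn from $p$. An arbitrary estimator is denoted by $\bar\vartheta_T$.

## 2. Main results

The following conditions are assumed throughout.

**A1.** *The functions $b$ and $\sigma$ are Lipschitz, and $0<\kappa_1\le\sigma^2\le\kappa_2$.*

**A2.** *Put $S_-=\inf S$ and $S_+=\sup S$. For some $\kappa_3>0$, all large $|x|$ and all $g\in[S_-,S_+]$,*
$$2x(g+b(x))+\sigma(x)^2\le-\kappa_3 .$$

**C.** *The function $S$ has period 1. For some $\tau\in(0,1)$, its restriction to $[\tau,\tau+1)$ extends to a $C^1$ function on $[\tau,\tau+1]$, and $r=S(\tau+)-S(\tau-)\ne0$.*

These are essentially the conditions of [8] for the discontinuous case. The uniform law of large numbers assumed there is not needed. Since $\int_0^1\dot S=-r$, the derivative $\dot S$ does not vanish identically.

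We always take $h\le h_0$ and $T=nh\ge T_0$, where $h_0>0$ is given by Lemma 6 and $T_0$ is large. The letters $c,C$ denote positive constants independent of $T$ and $\vartheta$. Further, $\|x\|$ is the distance from $x$ to $\mathbb Z$, and $\varphi$ is Euler's function.

Put $d_k(\theta)=S(\theta t_k)-S(\vartheta t_k)$ and
$$
\eta_k=\int_{t_{k-1}}^{t_k}\frac{dW_t}{\sigma(X_t)},\qquad v_k=\int_{t_{k-1}}^{t_k}\frac{dt}{\sigma(X_t)^2}. \tag{4}
$$
By Girsanov's formula, under $\mathbf P_\vartheta$,
$$
\ell(\theta):=\ln\frac{L(\theta,X^T)}{L(\vartheta,X^T)}=\sum_{k=1}^n d_k(\theta)\eta_k-\frac12\sum_{k=1}^n d_k(\theta)^2v_k. \tag{5}
$$
The likelihood jumps at the *break points* $(j+\tau)/t_k$, where $j\in\mathbb Z$ and $1\le k\le n$. Let $N(\theta,\theta')$ be their number, with multiplicity, in $(\theta\wedge\theta',\theta\vee\theta']$.

### 2.1. Rates of convergence

In this subsection all constants are also independent of $h$.

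**Theorem 1.** *Uniformly in $h\le h_0$ and $T\ge T_0$,*
$$
\inf_{\bar\vartheta_T}\sup_{\vartheta\in\Theta}\mathbf E_\vartheta(\bar\vartheta_T-\vartheta)^2\asymp T^{-4}+\min(h^2T^{-2},T^{-3}), \tag{6}
$$
$$
\inf_{\bar\vartheta_T}\mathbb E(\bar\vartheta_T-\vartheta)^2\asymp T^{-4}+hT^{-7/2}. \tag{7}
$$
*The MLE attains both orders.*

**Proof.** Define
$$
\bar H(\theta)=T^3(\theta-\vartheta)^2+hN(\theta,\vartheta),\qquad H(\theta)=\min(\bar H(\theta),T).
$$

**Lemma 1.** *There is a random variable $Y\ge0$ with $\mathbf P_\vartheta(Y>x)\le Ce^{-cx}$ such that*
$$
-Y-CH(\theta)\le\ell(\theta)\le Y-cH(\theta)\qquad\text{for all }\theta\in\Theta. \tag{8}
$$

**Proof.** Let $D(\theta,\theta')^2=h\sum_k[S(\theta t_k)-S(\theta't_k)]^2$. If tick $k$ has no break point between $\theta$ and $\theta'$, the $k$-th difference is at most $CT|\theta-\theta'|$ in modulus. Hence
$$
D(\theta,\theta')^2\le C\min\{T^3(\theta-\theta')^2+hN(\theta,\theta'),\,T\}. \tag{9}
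$$
If $T|\theta-\theta'|$ is below a small constant, each tick has at most one such break point, and each of these gives a difference of modulus at least $|r|/2$. In that case $D^2\ge chN$. Combining this with Lemma 6 gives $D(\theta,\vartheta)^2\asymp H(\theta)$ on all of $\Theta$. Thus, for some $c_1>0$,
$$3c_1H\le\tfrac12\textstyle\sum_k d_k^2v_k\le CH .$$

Let $M(\theta)=\sum_k d_k(\theta)\eta_k$. Its increments are stochastic integrals with quadratic variation at most $D^2/\kappa_1$, so they are sub-Gaussian with respect to $D$.

For $x\ge1$, the set $\{H\le x\}$ has $D$-diameter at most $C\sqrt x$. Since $hN(\alpha,\beta)\le CT^2$, we have $\bar H\le CT^3$ everywhere, and therefore $\bar H\le Cx^3$ on this set. For $\theta,\theta'$ on the same side of $\vartheta$, (9) gives $D(\theta,\theta')^2\le C|\bar H(\theta)-\bar H(\theta')|$. So the set is covered by $2+Cx^3/\epsilon^2$ balls of radius $\epsilon$. Dudley's entropy bound in its tail form [15, Theorem 8.1.6] yields
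$$
\mathbf P_\vartheta\Big(\sup_{H\le x}|M|>C\sqrt x\,\big(\sqrt{\ln 2x}+z\big)\Big)\le2e^{-z^2}.
$$
Consequently $\mathbf P_\vartheta(\sup_{H\le x}|M|>c_1x)\le Ce^{-cx}$. Summing this over $x,2x,4x,\dots$ shows that $Y=\sup_\Theta(|M|-2c_1H)$ has an exponential tail. This $Y$ satisfies (8). ∎

By Dirichlet's theorem there are integers $a$ and $1\le q\le n/4$ such that
$$
\Big|\vartheta-\frac a{qh}\Big|\le\frac4{qT}. \tag{10}
$$
Let $q(\vartheta)$ be the least such $q$. The corresponding fraction $a/q$ is reduced. Put $\rho(\vartheta)=12/(q(\vartheta)T)$.

**Lemma 2.** *We have*
$$
H(\theta)\ge\tfrac1{16}\min(T^2|\theta-\vartheta|,T)\qquad\text{if }|\theta-\vartheta|\ge\rho(\vartheta). \tag{11}
$$
*Moreover, $\rho\le Ch/T$, and for all $q\ge1$ and $\epsilon>0$,*
$$
\mathbb P(q(\vartheta)=q)\le\frac{Ch}T,\qquad\mathbb P(\rho>\epsilon)\le\frac{Ch}{T^2\epsilon}. \tag{12}
$$

**Proof.** Let $\theta=\vartheta+\epsilon$ with $\epsilon\ge\rho$; the other side is symmetric. If $\epsilon\ge1/T$, then $H=T$. Suppose that $\epsilon<1/T$.

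A tick $k\ge n/2$ has a break point in $(\vartheta,\theta)$ whenever $\vartheta t_k$ lies in the arc $(\tau-T\epsilon/2,\tau)$ modulo 1. By (10), any $q=q(\vartheta)$ consecutive phases $\vartheta t_k$ lie within $4/n\le1/q$ of the $q$ points of a translate of $q^{-1}\mathbb Z/\mathbb Z$. So at least $qT\epsilon/2-3\ge qT\epsilon/4$ of them fall in the arc. The range $n/2\le k\le n$ contains at least $n/(4q)$ disjoint blocks of $q$ ticks. Hence $hN\ge T^2\epsilon/16$, which proves (11).

For $T\ge8/\alpha$, (10) forces $1\le a\le2\beta qh$. This gives $q\ge1/(2\beta h)$ and the first bound in (12). The second follows by summing over $q<12/(T\epsilon)$. ∎

*Upper bounds.* Since $\sup\ell\ge0$, the MLE is a limit of points with $H\le CY+1$. By (11) and the definition of $H$, outside an event of probability $Ce^{-cT}$,
$$|\hat\vartheta_T-\vartheta|\le C(1+Y)\min(T^{-3/2},\rho+T^{-2}).$$
Therefore, for every $s>0$,
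$$
\mathbf E_\vartheta|\hat\vartheta_T-\vartheta|^s\le C_s\big[T^{-2}+\min(\rho,T^{-3/2})\big]^s.
$$
With $\rho\le Ch/T$ this gives the upper bound in (6). Integrating by means of (12), we obtain for $s>1$
$$
\mathbb E|\hat\vartheta_T-\vartheta|^s+\mathbb E|\tilde\vartheta_T-\vartheta|^s\le C_s\big(T^{-2s}+hT^{-(3s+1)/2}\big). \tag{13}
$$
The bound for the BE follows from the one for the MLE by Jensen's inequality, because $\tilde\vartheta_T-\hat\vartheta_T=\mathbb E(\vartheta-\hat\vartheta_T\mid X^T)$.

*Cells.* Given a reduced fraction $a/q$, use the coordinate $y=qT(\theta-a/(qh))$. The break points are then
$$
y=\frac nk\,\omega,\qquad\omega=qj-ka+q\tau. \tag{14}
$$
Each $\omega\in\mathbb Z+q\tau$ occurs for exactly one residue class of $k$ modulo $q$. Let $\omega_+$ be the least positive element of $\mathbb Z+q\tau$, and $\omega_-$ the greatest negative one. The *cells* of $a/q$ are the following intervals of values of $y$:

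- $(\omega_-,\omega_+)$, if $q\tau\notin\mathbb Z$;
- $(-1,0)$ and $(0,1)$, if $q\tau\in\mathbb Z$.

Since $k\le n$, a cell contains no break point. Its length in the variable $\theta$ is $1/(qT)$. Cells of different fractions $a/q$ and $a'/q'$ are disjoint when $q+q'<n$, because $|a/q-a'/q'|\ge1/(qq')$.

*Lower bounds.* The Kullback–Leibler divergence between two frequencies is at most $D^2/(2\kappa_1)$. The Bretagnolle–Huber two-point inequality and (9) give, for $\epsilon\le T^{-3/2}$,
$$
\mathbf E_\vartheta(\bar\vartheta_T-\vartheta)^2+\mathbf E_{\vartheta+\epsilon}(\bar\vartheta_T-\vartheta-\epsilon)^2\ge c\,\epsilon^2e^{-ChN(\vartheta,\vartheta+\epsilon)}. \tag{15}
$$
For $\epsilon=T^{-2}$ we have $\int_\alpha^{\beta-\epsilon}hN(\vartheta,\vartheta+\epsilon)\,d\vartheta\le\epsilon hN(\alpha,\beta)\le C$. Integrating (15) and using Jensen's inequality shows that both risks are at least $cT^{-4}$.

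Let $[\alpha',\beta']$ be the middle third of $\Theta$. For given $a$, the number of $q$ coprime to $a$ with $a/(qh)\in[\alpha',\beta']$ is
$$\varphi(a)h^{-1}(1/\alpha'-1/\beta')+O(\sqrt a).$$
This is at least $c\varphi(a)/h$ for all $a\ge a_0$, where $a_0$ is a constant. Taking $a=a_0$ gives a cell in $\Theta$ of length at least $ch/T$. Applying (15) inside this cell completes the proof of (6).

Now let $h\sqrt T$ exceed a large constant, and take all $a$ with $a_0\le a\le\alpha h\sqrt T/2$. We obtain at least $chT$ disjoint cells with $q\le\sqrt T/2$, each of length at least $2T^{-3/2}$. Thus $N(\vartheta,\vartheta+T^{-3/2})=0$ on a set of measure at least $chT^{-1/2}$, and (15) bounds the Bayes risk below by $chT^{-7/2}$. If $h\sqrt T$ is bounded, this term is $O(T^{-4})$. Theorem 1 is proved. ∎

### 2.2. Exact asymptotics of the risk

From now on $h$ is fixed, constants may depend on it, and $T\to\infty$ through multiples of $h$.

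Suppose that the signal equals $g_0$ on the current step, $g_1$ on the preceding step, and so on. Lemma 7 shows that, as the starting time recedes, the law of the current pair $(\eta,v)$ from (4) converges to a limit $\Pi(\mathbf g)$, where $\mathbf g=(g_0,g_1,\dots)$. Put $\mathbf g(\vartheta,x)=(S(x-ih\vartheta))_{i\ge0}$. The Fisher information of the smooth part of the signal is
$$
I(\vartheta)=\frac13\int_0^1\dot S(x)^2w(\vartheta,x)\,dx,\qquad w(\vartheta,x)=\frac1h\int v\,d\Pi(\mathbf g(\vartheta,x)).
$$
It is bounded away from zero and infinity. For constant $\sigma$ we have $w=\sigma^{-2}$.

Let $U$ be uniform on $(0,z)$, and let $\xi\sim\mathcal N(0,1)$ be independent of $U$. The Bayes error for a bounded normal mean is
$$
\zeta(z,J)=\mathrm E\big(U\mid\sqrt J\,U+\xi\big)-U.
$$
Put $K_s=\int_0^\infty\mathrm E|\zeta(z,1)|^sz^{-2}\,dz$. Finally, define
$$
c_\tau=\begin{cases}\dfrac6{\pi^2},&\tau\text{ irrational},\\[2mm] \dfrac6{\pi^2}\Big(1+\dfrac1{\psi(m)}\Big),&\tau\text{ rational with reduced denominator }m,\end{cases}
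$$
where $\psi(m)=m\prod(1+1/l)$, the product being taken over the primes $l$ dividing $m$.

**Theorem 2.** *For every $s>1$ the constant $K_s$ is finite, and*
$$
\lim_{T\to\infty}T^{(3s+1)/2}\,\mathbb E|\tilde\vartheta_T-\vartheta|^s=h\,c_\tau K_s\int_\Theta I(\vartheta)^{(1-s)/2}p(\vartheta)\,d\vartheta. \tag{16}
$$
*In particular,*
$$
\inf_{\bar\vartheta_T}\mathbb E(\bar\vartheta_T-\vartheta)^2\sim\frac{h\,c_\tau K_2}{T^{7/2}}\int_\Theta\frac{p(\vartheta)}{\sqrt{I(\vartheta)}}\,d\vartheta.
$$
*For $s=1$,*
$$
\mathbb E|\tilde\vartheta_T-\vartheta|\sim\frac{h\,c_\tau}8\,\frac{\ln T}{T^2}. \tag{17}
$$

The constant $c_\tau$ is discontinuous at every rational $\tau$. The constant in (17) depends neither on the noise nor on the prior, and it depends on the signal only through $\tau$.

**Proof.** We begin with a tail bound.

**Lemma 3.** *For $x\ge1$ we have $\mathbb P(T^2|\tilde\vartheta_T-\vartheta|>2x)\le C/x$.*

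**Proof.** For $x\ge\sqrt T$, use (13) with $s=2$. Let $x<\sqrt T$. There are $O(T^2)$ break points in $\Theta$. By this and (12), outside a set of prior mass $C/x$ we have $\rho\le xT^{-2}$, and no break point in $\Theta$ lies within $T^{-2}/x$ of $\vartheta$.

For such $\vartheta$ put $Z_T(u)=\exp\ell(\vartheta+uT^{-2})$, where $u\in T^2(\Theta-\vartheta)$. By (8) and (11),
$$
\int Z_T\,du\ge\frac{c\,e^{-Y}}x,\qquad\int_{|u|>x}|u|Z_T\,du\le Ce^{Y-cx}.
$$
Hence $T^2|\tilde\vartheta_T-\vartheta|\le x+Cxe^{2Y-cx}$. This exceeds $2x$ with probability at most $Ce^{-cx}$. ∎

The next lemma describes the rare large errors, which determine the risk.

**Lemma 4.** *Let $\epsilon=T^{-2+\gamma}$ with $0<\gamma\le1/2$. Put $\lambda=1$ if $\gamma=1/2$, and $\lambda=0$ otherwise. For every bounded continuous $f$ vanishing near zero,*
$$
T^\gamma\,\mathbb Ef\Big(\frac{\tilde\vartheta_T-\vartheta}\epsilon\Big)\longrightarrow h\,c_\tau\int_\Theta p(\vartheta)\int_0^\infty\mathrm Ef\big(\zeta(z,\lambda I(\vartheta))\big)\frac{dz}{z^2}\,d\vartheta. \tag{18}
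$$

**Proof.** Put $V=T^\gamma$ and $Q=T/V=1/(T\epsilon)$. Fix a small $\delta>0$ such that $f=0$ on $[-13\delta,13\delta]$.

*Step 1: localization.* Discard the event $\{Y>V^{1/4}\}$ and the frequencies within $T^{-3}$ of a break point. Together they have probability $o(1/V)$. On what remains, (8) bounds the posterior mass of $\{H\ge V^{1/3}\}$ by
$$CT^3\exp(2V^{1/4}-cV^{1/3})=o(\epsilon).$$
So restricting the integrals in the definition of $\tilde\vartheta_T$ to $\mathcal U=\{H<V^{1/3}\}$ changes it by $o(\epsilon)$.

*Step 2: the relevant denominators.* If $q(\vartheta)>Q/\delta$, then $\rho<12\delta\epsilon$. By (11), $\mathcal U$ lies within $12\delta\epsilon$ of $\vartheta$ for large $T$, and such $\vartheta$ contribute nothing.

Discard the frequencies with $q(\vartheta)<\delta Q$. Discard also those with $q(\vartheta)\le Q/\delta$ and $0<\|q(\vartheta)\tau\|<\delta^2$. For irrational $\tau$, Weyl's theorem shows that the latter condition concerns $(2\delta+o(1))Q$ denominators. For rational $\tau$ and small $\delta$ it concerns none. By (12), the discarded mass is at most $(C\delta+o(1))/V$.

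Since $Q=o(n)$, the intervals $|y|\le5$ attached to the fractions with $q\le Q/\delta$ are disjoint for large $T$. In particular, $q(\vartheta)=q$ on $|y|\le4$. At most two of these intervals contain an endpoint of $\Theta$. Those not yet discarded have mass $O(\epsilon/\delta)=o(1/V)$, and we discard them too.

*Step 3: reduction to cells.* Take a remaining fraction, so that $n/q\ge\delta V/h$ and $|\omega_\pm|\ge\delta^2$. As $y$ runs through an interval of length $V^{-1/2}$ in $[\omega_+,5]$, the quantity $n\omega_+/y$ runs through an interval of length at least $n\delta^2V^{-1/2}/25$. By (14), the first interval therefore contains at least $c_\delta V^{1/2}$ break points. The same holds in $[-5,\omega_-]$. If $q\tau\in\mathbb Z$, then $y=0$ is a break point of multiplicity at least $\lfloor n/q\rfloor$.

A unit of $y$ corresponds to a length of at most $\epsilon/\delta$ in $\theta$. With distances measured in $y$, there are three cases.

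- If $\vartheta$ is farther than $V^{-1/2}$ from the cells, then $\mathcal U$ lies within $V^{-1/2}$ of $\vartheta$. The error is $o(\epsilon)$ and contributes nothing.
- The other frequencies outside the cells have total mass $O(V^{-3/2})$.
- If $\vartheta$ belongs to a cell, then $\mathcal U$ contains this cell and lies within $V^{-1/2}$ of it.

*Step 4: the error inside a cell.* Describe a frequency in a cell by the triple $(\vartheta,x,\pi_0)$, where $x=q/Q$ and $\pi_0\in(0,1)$ is its relative position in the cell. Put $z=1/x$. In the variable $u=(\theta-\vartheta)/\epsilon$, the cell is the interval $(-\pi_0z,(1-\pi_0)z)$.

Consider a sequence of remaining triples converging to $(\vartheta,x,\pi_0)$ with $h\vartheta$ irrational, and put $J=\lambda I(\vartheta)$. By (8), the part of $\mathcal U$ outside the cell contributes $O(e^YV^{-1/2})$ to the integrals over $u$. On the cell we apply Lemma 8. This gives
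$$
\frac{\tilde\vartheta_T-\vartheta_T}\epsilon\Longrightarrow
\frac{\int_{-\pi_0z}^{(1-\pi_0)z}u\,e^{u\sqrt J\xi-u^2J/2}\,du}{\int_{-\pi_0z}^{(1-\pi_0)z}e^{u\sqrt J\xi-u^2J/2}\,du}.
$$
When $\pi_0$ is uniform on $(0,1)$, the right side is $\zeta(z,J)$, with $U=\pi_0z$.

*Step 5: counting the cells.* For an interval $\Theta'\subset\Theta$, the number of reduced $a/q$ with given $q$ and $a/(qh)\in\Theta'$ is $h|\Theta'|\varphi(q)+O(\sqrt q)$. From $\varphi(q)/q=\sum_{i\mid q}\mu(i)/i$, where $\mu$ is the Möbius function, we get
$$
\frac1R\sum_{q\le R,\ m\mid q}\frac{\varphi(q)}q\longrightarrow\sum_{i\ge1}\frac{\mu(i)}{i\operatorname{lcm}(i,m)}=\frac6{\pi^2\psi(m)}\qquad(R\to\infty).
$$
Each fraction has one cell of length $1/(qT)$, and a second one exactly when $q\tau\in\mathbb Z$. So the cells in $\Theta'$ with $q\le xQ$ have total length $(hc_\tau|\Theta'|x+o(1))/V$.

Hence the measure $Vp(\vartheta)\,d\vartheta$ on the cells with $\delta\le x\le1/\delta$, written in terms of triples, converges weakly to $hc_\tau p(\vartheta)\,d\vartheta\,dx\,d\pi_0$. Rational values of $h\vartheta$ form a null set for this limit. By Step 4 and the extended continuous mapping theorem, the left side of (18) equals
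$$
h\,c_\tau\int_\Theta p(\vartheta)\int_\delta^{1/\delta}\mathrm Ef\big(\zeta(1/x,\lambda I(\vartheta))\big)\,dx\,d\vartheta+O(\delta)+o(1).
$$
Since $|\zeta(z,J)|\le z$, the integrand vanishes for large $x$. Let $\delta\to0$ and substitute $z=1/x$. ∎

We return to the theorem. Let $\nu_T$ be $\sqrt T$ times the $\mathbb P$-law of $T^{3/2}(\tilde\vartheta_T-\vartheta)$. By (13), $\sup_T\int|u|^{s'}d\nu_T<\infty$ for every $s'>1$. Using one $s'<s$ and one $s'>s$, we see that the parts of $\int|u|^sd\nu_T$ near zero and near infinity are uniformly small. So (18) with $\gamma=1/2$ extends to $f(u)=|u|^s$, with a finite limit. Since $\zeta(z,J)$ has the law of $J^{-1/2}\zeta(z\sqrt J,1)$, this limit is the right side of (16).

For $s=1$, put $G_T(x)=\mathbb P(T^2|\tilde\vartheta_T-\vartheta|>x)$. By (13), $G_T(x)\le C\sqrt T/x^2$, so the integral of $G_T$ outside $[1,\sqrt T]$ is bounded. Hence
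$$
T^2\,\mathbb E|\tilde\vartheta_T-\vartheta|=\ln T\int_0^{1/2}T^\gamma G_T(T^\gamma)\,d\gamma+O(1).
$$
The integrand is bounded by Lemma 3. The variable $\zeta(z,0)$ is uniform on $(-z/2,z/2)$. Approximating the indicator of $\{|u|>1\}$ in (18), we obtain for $0<\gamma<1/2$
$$
T^\gamma G_T(T^\gamma)\longrightarrow hc_\tau\int_2^\infty\Big(1-\frac2z\Big)\frac{dz}{z^2}=\frac{hc_\tau}4.
$$
This gives (17). ∎

### 2.3. Limit distribution

The break points near $\vartheta$ are described by the affine lattice
$$
\Lambda_T(\vartheta)=\big\{\big(k/n,\ n(j+\tau-kh\vartheta)\big):k,j\in\mathbb Z\big\}.
$$
Indeed, they are the numbers $\vartheta+T^{-2}hy/x$ with $(x,y)\in\Lambda_T(\vartheta)$ and $0<x\le1$.

For irrational $\tau$, let $\mu_\tau$ be the Haar probability measure on the space of translates of planar lattices of covolume one. For rational $\tau$, let it be the invariant probability measure on the closed $SL_2(\mathbb R)$-orbit of $\mathbb Z^2+(0,\tau)$. We use the following known result: for every interval $\Theta'$ and every bounded continuous $F$,
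$$
\frac1{|\Theta'|}\int_{\Theta'}F(\Lambda_T(\vartheta))\,d\vartheta\longrightarrow\int F\,d\mu_\tau. \tag{19}
$$
The irrational case is due to Shah [13] and to Elkies and McMullen [2]. The rational case is the equidistribution of pieces of closed horocycles. Both are stated in this form in [14, Section 1.1].

Call $\Lambda$ *generic* if it has no point on the lines $x=0$, $x=1$, $y=0$, and its points have distinct abscissae. By $SL_2(\mathbb R)$-invariance and Fubini's theorem, $\mu_\tau$-almost every $\Lambda$ is generic.

Attach independent marks $(\eta,v)$ to the points $(x,y)\in\Lambda$ with $0<x\le1$. The law of a mark is
$$\Pi\big(S(\tau\mp),S(\tau-h\vartheta),S(\tau-2h\vartheta),\dots\big),$$
with the upper sign if $y>0$ and the lower sign if $y<0$. Define
$$
\ln Z(u)=\sum_{hy/x\text{ between }0\text{ and }u}\Big(\operatorname{sgn}(u)\,r\eta-\frac{r^2v}2\Big),\qquad
\tilde u(\vartheta,\Lambda)=\frac{\int_{\mathbb R} uZ(u)\,du}{\int_{\mathbb R} Z(u)\,du}.
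$$
For constant $\sigma$, the process $\ln Z$ is a two-sided Gaussian random walk whose steps are placed at $h$ times the slopes of the lattice points. It replaces the two-sided Wiener process with drift found in [7, 8].

**Theorem 3.**

- *Under $\mathbb P$ we have $T^2(\tilde\vartheta_T-\vartheta)\Rightarrow\tilde u(\vartheta,\Lambda)$, where $\vartheta\sim p$ and $\Lambda\sim\mu_\tau$ are independent.*
- *For $0<s<1$ we have $T^{2s}\,\mathbb E|\tilde\vartheta_T-\vartheta|^s\to\mathrm E|\tilde u(\vartheta,\Lambda)|^s<\infty$.*
- *For almost every fixed $\vartheta$, the sequence $T^2(\tilde\vartheta_T-\vartheta)$ is not tight under $\mathbf P_\vartheta$. Its subsequential limits include $\tilde u(\vartheta,\Lambda)$ for every generic $\Lambda$ in the support of $\mu_\tau$.*

**Proof.** All three statements come from a result for deterministic sequences.

**Lemma 5.** *Suppose that, along some sequence $T\to\infty$, we have $\vartheta_T\to\vartheta\in(\alpha,\beta)$ with $h\vartheta$ irrational, and $\Lambda_T(\vartheta_T)\to\Lambda$ with $\Lambda$ generic. Then $\tilde u(\vartheta,\Lambda)$ is well defined, and $T^2(\tilde\vartheta_T-\vartheta_T)\Rightarrow\tilde u(\vartheta,\Lambda)$ under $\mathbf P_{\vartheta_T}$.*

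**Proof.** Put $Z_T(u)=\exp\ell(\vartheta_T+uT^{-2})$. Take $R$ such that $\Lambda$ has no point on the boundary of the triangle $\{0\le x\le1,\ h|y|\le Rx\}$. For large $T$, the break points with $|u|\le R$ correspond bijectively to the points of $\Lambda$ in this triangle, and their positions converge.

The ticks of these break points are separated from zero and from one another by at least $cn$. Their phases tend to $\tau$, from the left if $y>0$ and from the right if $y<0$. The phase $i\ge1$ steps earlier tends to $\tau-ih\vartheta$, which is a continuity point of $S$. By (21), successive conditioning and the continuity of $\Pi$, the corresponding pairs $(\eta_k,v_k)$ converge jointly in law to the independent marks.

For $|u|\le R$, we have $d_k=\operatorname{sgn}(u)r+O(1/T)$ if the break point of tick $k$ has been crossed, and $d_k=O(1/T)$ otherwise. The $O(1/T)$ terms contribute $O(T^{-1/2})$ to (5) in $L^2$, uniformly in $u$. Since also $Z_T\le e^Y$, it follows that
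$$\int_{-R}^R(1,u)\,Z_T(u)\,du\Longrightarrow\int_{-R}^R(1,u)\,Z(u)\,du .$$

It remains to bound the tails. For $q=q(\vartheta_T)$, the vector $(q/n,\,n(a-qh\vartheta_T))$ is a nonzero difference of points of $\Lambda_T(\vartheta_T)$, with second coordinate in $[-4,4]$. If $q/n\to0$ along a subsequence, then $\Lambda$ has a nonzero vertical difference, contrary to genericity. So $\rho(\vartheta_T)=O(T^{-2})$.

By (8) and (11), for all large $R$ and $T\ge R$,
$$\int_{|u|>R}(1+|u|)Z_T(u)\,du\le Ce^{Y-cR}.$$
This bound also shows, on passing to the limit over bounded ranges, that $\int(1+|u|)Z\,du<\infty$ almost surely. Letting $R\to\infty$ proves the lemma. ∎

By (19), the pair $(\vartheta,\Lambda_T(\vartheta))$ converges in law under $\mathbb P$ to the independent pair $(\vartheta,\Lambda)$. Skorokhod's representation and Lemma 5 give the first statement. Lemma 3 provides the uniform integrability needed for the second.

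For the third, note that by approximation (19) holds for any set $\Theta'\subset\Theta$ of positive measure. Let $O$ be open with $\mu_\tau(O)>0$, and fix $T_1$. The set of $\vartheta$ with $\Lambda_T(\vartheta)\notin O$ for all $T\ge T_1$ must then be null. Using a countable base, we conclude that for almost every $\vartheta$ each point of the support of $\mu_\tau$ is a limit point of $\Lambda_T(\vartheta)$. Lemma 5 now gives the subsequential limits.

These limits do not form a tight family. The lattice $\mathbb Z^2+(0,\tau)$ avoids a horizontal strip around the origin. Given $R$, apply a diagonal element of $SL_2(\mathbb R)$ to widen this strip, and then perturb slightly. This produces a generic $\Lambda$ in the support with no point in $\{0\le x\le1,\ |y|\le2Rx\}$, whose image $\Lambda'$ under $(x,y)\mapsto(x,y-Rx)$ is also generic.

The shear changes the sign of $y$ at no marked point. Therefore $\tilde u(\vartheta,\Lambda')$ has the law of $\tilde u(\vartheta,\Lambda)-hR$. Since $R$ is arbitrary, the sequence $T^2(\tilde\vartheta_T-\vartheta)$ cannot be tight. ∎

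## 3. Auxiliary results

**Separation of signals.** The next lemma is a discrete counterpart of an inequality of Ibragimov and Khasminskii [9, Lemma 3.5.3], which is also used in [8]. It is the only place where $h_0$ has to be small.

**Lemma 6.** *There are $h_0,T_0,c>0$, depending only on $S$ and $\Theta$, such that for $h\le h_0$, $T\ge T_0$ and $\theta,\theta'\in\Theta$,*
$$
h\sum_{k=1}^n[S(\theta t_k)-S(\theta't_k)]^2\ge c\min\{T^3(\theta-\theta')^2,\,T\}. \tag{20}
$$

**Proof.** Put $B_0=3/\alpha$. The function
$$
\Psi(x,x',\theta,\theta')=\int_0^{B_0}[S(x+\theta t)-S(x'+\theta't)]^2\,dt
$$
is continuous on $(\mathbb R/\mathbb Z)^2\times\Theta^2$. If it vanishes, the two signals have the same jump times in $(0,B_0)$. There are at least two such times, so $\theta=\theta'$ and $x=x'$. The integrand has uniformly bounded variation, so its Riemann sums of mesh $h$ differ from $\Psi$ by $O(h)$.

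Choose an arc $A$, not containing $\tau$, on which $|\dot S|\ge c$. Choose $\epsilon_0>0$ with $(B_0+2)\epsilon_0\le\min(|A|/3,1/10)$. Split time into blocks of length $B=h\lceil B_0/h\rceil\le B_0+1$. Put $\epsilon=|\theta-\theta'|$ and consider the block starting at time $t$. For $h_0$ small enough, there are two cases.

- If $\max(\|t\epsilon\|,\epsilon)\ge\epsilon_0$, then by compactness the block contributes at least $c$ to (20).
- Otherwise, throughout the block the distance between the two phases modulo 1 lies between $\|t\epsilon\|-B\epsilon$ and $|A|/3$. A fixed fraction of the phases $\theta t_k$ falls in the middle third of $A$. The block therefore contributes at least $c(\|t\epsilon\|-B\epsilon)_+^2$.

If $\epsilon\ge\epsilon_0$, the sum is at least $cT$. If $\epsilon<\epsilon_0$, put $z=B\epsilon\le1/10$ and $l=\lfloor T/B\rfloor$. The sum is then at least $c\sum_{i<l}(\|iz\|-z)_+^2$. For $lz\le1/2$ this is at least $cl^3z^2$. For $lz>1/2$ it is at least $cl$, because a fixed fraction of the indices satisfies $\|iz\|\ge1/4$. ∎

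**Forgetting the initial value.** The signal in (3) is in general not periodic in time, so the ergodic theory used in [7, 8] does not apply. A standard coupling replaces it.

For $\mathbf g\in[S_-,S_+]^{\mathbb N_0}$, start the process at $x$ and use the signal values $g_{l-1},\dots,g_0$ on steps $1,\dots,l$. Let $\Pi_l(x,\mathbf g)$ be the law of $(\eta_l,v_l)$.

**Lemma 7.** *As $l\to\infty$, the laws $\Pi_l(x,\mathbf g)$ converge in total variation to a law $\Pi(\mathbf g)$, uniformly in $\mathbf g$ and in bounded $x$. The map $\Pi$ is weakly continuous for the product topology. Moreover, with $(\mathcal F_t)$ the filtration of $W$,*
$$
\lim_{l\to\infty}\ \sup_{\vartheta}\ \sup_{k\ge l}\ \mathbf E_\vartheta\big\|\mathcal L(\eta_k,v_k\mid\mathcal F_{t_{k-l}})-\Pi(\mathbf g(\vartheta,\vartheta t_k))\big\|_{TV}=0. \tag{21}
$$

**Proof.** By A1 and A2, the diffusions with constant signals $S_-$ and $S_+$ are positive recurrent. Their laws converge in total variation to invariant laws of full support. By the comparison theorem, a solution with any signal in $[S_-,S_+]$ lies between these two diffusions. So its one-dimensional laws are tight, uniformly in time and in the signal.

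Take two independent solutions $X,X'$ with the same signal, started at points $-R\le x<x'\le R$. Then $X\ge\underline X$ and $X'\le\overline X$, where $\underline X$ has signal $S_-$ and starts at $-R$, while $\overline X$ has signal $S_+$ and starts at $R$.

The independent pair $(\underline X,\overline X)$ is ergodic, so $\underline X>\overline X$ at some finite time. By then $X$ and $X'$ have met. Joining them at the meeting time shows that the total variation distance between their laws at time $t$ tends to zero, uniformly in the signal and in $x,x'\in[-R,R]$.

For $l'>l$, the law $\Pi_{l'}(0,\mathbf g)$ is a mixture of the laws $\Pi_l(x,\mathbf g)$, with mixing law in the tight family above. So the sequence is uniformly Cauchy, which proves the first claim. Each $\Pi_l(0,\cdot)$ is weakly continuous, because solutions depend continuously in $L^2$ on the signal. Hence $\Pi$ is weakly continuous too. Finally, (21) follows from the Markov property and tightness. ∎

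**The likelihood between break points.**

**Lemma 8.** *Let $\vartheta_T\to\vartheta$ with $h\vartheta$ irrational, and let $T^{3/2}\epsilon\to\lambda\in\{0,1\}$. Suppose that $\vartheta_T$ lies in an open interval in $\Theta$ of length $O(\epsilon)$ without break points. Then under $\mathbf P_{\vartheta_T}$, uniformly on this interval,*
$$
\ell(\vartheta_T+u\epsilon)=\lambda\Big(u\Delta_T-\frac{u^2}2I(\vartheta)\Big)+o_P(1),\qquad\Delta_T\Rightarrow\mathcal N(0,I(\vartheta)).
$$

**Proof.** Put
$$
\Delta_T=T^{-3/2}\sum_kt_k\dot S(\vartheta_Tt_k)\eta_k,\qquad I_T=T^{-3}\sum_kt_k^2\dot S(\vartheta_Tt_k)^2v_k.
$$
The $v_k$ are bounded. By (21), their covariances tend to zero as the lag grows, and $\mathbf E_{\vartheta_T}v_k-hw(\vartheta_T,\vartheta_Tt_k)\to0$ as $k\to\infty$. Both convergences are uniform. Hence
$$
I_T=\frac1n\sum_k\Big(\frac kn\Big)^2\dot S(\vartheta_Tt_k)^2\,w(\vartheta_T,\vartheta_Tt_k)+o_P(1).
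$$
By Weyl's criterion, the points $(k/n,\ \vartheta_Tt_k\bmod1)$ equidistribute in the unit square. The bounded function $\dot S(x)^2w(\theta,x)$ is jointly continuous at $(\vartheta,x)$ for all but countably many $x$. So $I_T\to I(\vartheta)$ in probability. Since $I_T$ is the quadratic variation of the stochastic integral $\Delta_T$, the martingale central limit theorem gives the limit law of $\Delta_T$.

With $\theta=\vartheta_T+u\epsilon$, the derivative of (5) in $u$ is
$$\epsilon\sum_kt_k\dot S(\theta t_k)\big(\eta_k-d_k(\theta)v_k\big).$$
Each phase moves by $O(T^{-1/2})$ without crossing a jump. Therefore, uniformly in $k$ and $u$,
$$\dot S(\theta t_k)=\dot S(\vartheta_Tt_k)+o(1),\qquad d_k(\theta)=u\epsilon t_k\big(\dot S(\vartheta_Tt_k)+o(1)\big).$$
So the derivative differs from $\lambda(\Delta_T-uI_T)$ by $o(1)$ in $L^2$, uniformly in $u$. Integrating in $u$ completes the proof. ∎

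## 4. Discussion

**Sampled sawtooth.** If $|\dot S|$ is bounded away from zero, then $|S(x)-S(x')|\ge c\|x-x'\|$. This gives (20), and hence all three theorems, for any $h_0<1/(\beta-\alpha)$.

For example, take $h=1$ and $\Theta\subset(0,1)$. Suppose that we observe $\{k\vartheta-\tau\}+\sigma\xi_k$ for $k=1,\dots,n$, where $\{\cdot\}$ is the fractional part and the $\xi_k$ are independent standard normal. This experiment is equivalent to (3) with constant $\sigma$, since the known drift $b$ can be subtracted. Here $I=1/(3\sigma^2)$, and the Bayes risk is asymptotic to
$$
\sqrt3\,c_\tau K_2\,\sigma\,n^{-7/2}.
$$
It is proportional to $\sigma$, not to $\sigma^2$. For $\tau=1/2$ it is $4/3$ times its value for any irrational $\tau$. Comparison with the best linear estimator of $U$ gives $K_2\le\int_0^\infty(12+z^2)^{-1}dz=\pi/\sqrt{48}$.

**Local minimax risk.** Let $\vartheta_0\in(\alpha,\beta)$ with $h\vartheta_0$ irrational. Choose reduced fractions $a_T/q_T\to h\vartheta_0$ with $q_T=o(\sqrt T)$. Their cells are much longer than $T^{-3/2}$, so Lemma 8 gives local asymptotic normality at the midpoints. The Hájek–Le Cam bound then yields, for every estimator and every $\delta>0$,
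$$
\liminf_{T\to\infty}\ \sup_{|\vartheta-\vartheta_0|\le\delta}T^3\,\mathbf E_\vartheta(\bar\vartheta_T-\vartheta)^2\ge I(\vartheta_0)^{-1}.
$$
Thus, with a fixed clock, the lower bound of the smooth case holds despite the jump.

**What is not covered.** For the MLE we have determined the order of the risk but not its constant. The first few break points outside a cell are negligible for the posterior mean, but they can change the location of the maximum. Piecewise constant signals, such as the square wave, are excluded by condition C. For them $\dot S=0$, so the observations carry no information inside a cell.

## References

1. L. Dorst, A. W. M. Smeulders, Best linear unbiased estimators for properties of digitized straight lines, *IEEE Trans. Pattern Anal. Mach. Intell.* 8 (1986), 276–282.
2. N. D. Elkies, C. T. McMullen, Gaps in $\sqrt n$ mod 1 and ergodic theory, *Duke Math. J.* 123 (2004), 95–139.
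3. G. K. Golubev, Estimating the period of a signal of unknown shape corrupted by white noise, *Probl. Inf. Transm.* 24 (1988), 288–299.
4. P. Hall, M. Raimondo, Approximating a line thrown at random onto a grid, *Ann. Appl. Probab.* 7 (1997), 648–665.
5. P. Hall, M. Raimondo, On global performance of approximations to smooth curves using gridded data, *Ann. Statist.* 26 (1998), 2206–2217.
6. S. Holbach, Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables, arXiv:1903.03440.
7. R. Höpfner, Yu. A. Kutoyants, Estimating a periodicity parameter in the drift of a time inhomogeneous diffusion, arXiv:1010.5105.
8. R. Höpfner, Yu. A. Kutoyants, On frequency estimation of periodic ergodic diffusion process, arXiv:1108.5314.
9. I. A. Ibragimov, R. Z. Khasminskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.
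10. P. Kargaev, A. Zhigljavsky, Asymptotic distribution of the distance function to the Farey points, *J. Number Theory* 65 (1997), 130–149.
11. J. Marklof, A. Strömbergsson, The distribution of free path lengths in the periodic Lorentz gas and related lattice point problems, *Ann. of Math.* 172 (2010), 1949–2033.
12. P. Serra, A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation, arXiv:2611.00821.
13. N. A. Shah, Limit distributions of expanding translates of certain orbits on homogeneous spaces, *Proc. Indian Acad. Sci. Math. Sci.* 106 (1996), 105–125.
14. A. Strömbergsson, An effective Ratner equidistribution result for $\mathrm{SL}(2,\mathbb R)\ltimes\mathbb R^2$, *Duke Math. J.* 164 (2015); arXiv:1309.6103.
15. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
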